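# A Sharp Threshold for the Steklov Trajectory Method on Random Multivariate Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory method of Burachik and Kaya minimizes a quartic polynomial by following a minimizer of its Steklov average while the window size $t$ decreases to zero. Their convergence guarantee covers separable polynomials only. We analyse the method on dense random polynomials with Gaussian cross terms and a Gaussian linear term. Two scalar equations determine a threshold $t_c$. With high probability, the trajectory consists of exact global minimizers above $t_c$, and its Hessian degenerates as $t_c$ is approached. When the diagonal coefficients are constant, we obtain an explicit phase boundary inside the nonconvex region. On one side of it, the method returns the unique global minimizer. On the other, no algorithm that is Lipschitz in the data, uniformly in the number $n$ of variables, can approximate that minimizer. In part of the region where the method succeeds, sum-of-squares certificates of degree up to $n^\delta$ miss the minimum by an amount proportional to $n$.

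## 1 Introduction

Global minimization of a multivariate quartic polynomial $f$ is NP-hard. The standard approach with guarantees is the sum-of-squares (SOS) hierarchy of semidefinite relaxations [17, 15]. Recent conditions for its exactness are given in [7].

A much cheaper approach is proposed by Burachik and Kaya in [6]. They average $f$ over a cube large enough to make the average convex, and then follow the minimizer along an ODE as the cube shrinks. For univariate quartics this yields a global minimizer [3], and hence it does so for separable quartics. In [6] the method is shown to fail on some examples, and is tested on over two million random polynomials of the form $\sum_i a_ix_i^4+x^TBx+d^Tx$. Those tests verify local optimality only. The authors ask which non-separable problems the method can solve.

Existing theory for smoothing methods does not answer this question. In [13], strong convexity near the smoothed minimizers and closeness of successive minimizers are hypotheses. The analysis in [2] concerns the recovery of a planted signal.

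In the present paper we answer the question for a high-dimensional Gaussian version of the random model in [6]. There are three main results.

- The trajectory is exactly the curve of global minimizers down to a computable threshold, at which the ODE becomes asymptotically singular (Theorem 1). For constant coefficients the threshold is explicit (Proposition 2).
- When a scalar stability parameter exceeds one, arbitrarily small perturbations of the linear term move the global minimizer by a distance of order $\sqrt n$ (Theorem 2). For constant coefficients this happens everywhere beyond the threshold. The range of the method is then optimal, up to its endpoint, among Lipschitz algorithms.
- On an interval of parameters where the method is exact, SOS certificates of degree $n^\delta$ leave a gap of order $n$ (Theorem 3). On the same instances, $O(\log(1/\varepsilon))$ matrix–vector products locate the minimizer to accuracy $\varepsilon$ (Remark 1).

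Our polynomials are known in physics as systems of randomly coupled anharmonic oscillators [16]. For a constant linear term, the scalar equations and the stability condition used below are derived in [5] by the non-rigorous replica method, assuming a unique minimizer. Without a linear term, the same homotopy describes the coherent Ising machine, which is studied by physics methods in [22].

The stability condition is of de Almeida–Thouless type. For the free energy of Ising spins at positive temperature, its sharpness is proved in [10] for a centred Gaussian field and in [18] for a constant field. We use a centred field for the same monotonicity reasons as [10].

A gap between optimization and certification is known for the Sherrington–Kirkpatrick problem [20, 12], where the optimization is approximate. In Theorem 3 the optimizer is found exactly. The proof uses the main SOS lower bound of [12].

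Several tools come from earlier work. Lemma 3 is a zero-temperature form of Guerra's replica symmetric bound [11]. Lemma 4 rests on Bolthausen's iteration and conditioning argument, as developed in [4]. Gaussian comparison is used to prove local convexity in [8]. The proof of Theorem 2 combines the cavity method [19] with Hermite expansions of the kind used in [9]. Lipschitz algorithms are studied as a class in [14].

The paper is organized as follows. Section 2 introduces the model and describes the Steklov function near its minimum. Section 3 treats the trajectory, and Section 4 treats SOS relaxations. Section 5 records what remains open.

## 2 Steklov Convexification of a Random Normal Polynomial

We write $\|\cdot\|$ for the Euclidean and operator norms. For $x,y\in\mathbb R^n$ we put $\langle x,y\rangle:=x^Ty/n$ and $|x|:=\|x\|/\sqrt n$. For a scalar random variable, $\|G\|_2:=(\mathbb EG^2)^{1/2}$. The abbreviation *w.h.p.* means with probability tending to one as $n\to\infty$. Constants never depend on $n$.

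**Definition 1.** Let $(a,b)$ have compact support in $(0,\infty)\times\mathbb R$. Let $H\sim N(0,\sigma^2)$, with $\sigma>0$, be independent of $(a,b)$. A *random normal polynomial* is
$$
f(x)=\sum_{i=1}^nV_i(x_i)-\tfrac12x^TWx-h^Tx,\qquad V_i(u)=\tfrac{a_i}4u^4+\tfrac{b_i}2u^2, \tag{1}
$$
where the $\theta_i=(a_i,b_i,h_i)$ are independent copies of $\theta=(a,b,H)$ and $W$ is an independent GOE matrix. That is, $W$ is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$.

Cross terms $JW$, for any fixed $J>0$, reduce to this case on dividing $f$ by $J$.

The Steklov function $\mu_f(x,t)$ is the mean of $f$ over $x+[-t,t]^n$. By direct integration, or by [6, Theorem 1], it differs by a function of $t$ alone from
$$
f_t(x):=f(x)+\frac{t^2}2\sum_ia_ix_i^2 .
$$
Thus $f_t$ is again of the form (1), with $b+at^2$ in place of $b$. Every definition and statement made for $f$ therefore applies to $f_t$.

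Young's inequality gives
$$
f(x)\le n\quad\Longrightarrow\quad |x|^4\le\frac1n\sum_ix_i^4\le C(1+\|W\|^2+|h|^2). \tag{2}
$$
The right side has bounded expectation. W.h.p. $\|W\|\le3$ and $|h|\le2\sigma$, and the right side is then at most a constant $R^4$. Since $f\le f_t$ and $f_t(0)=0$, the bound applies whenever $f_t(x)\le\min f_t+n$.

We now introduce the scalar problem. Let $V(u)=au^4/4+bu^2/2$. Given $\chi\in\mathbb R$, put $m:=b-\chi$ and
$$
\phi(y):=\max_u\Big\{yu-\frac a4u^4-\frac m2u^2\Big\}.
$$
For $y\neq0$, the maximizer $X(y)=\phi'(y)$ is the unique root of $aX^3+mX=y$ with the sign of $y$. Let $Z\sim N(0,1)$ be independent of $\theta$, and put $Y_p:=H+\sqrt p\,Z$. Consider the equations
$$
q=\mathbb E X(Y_q)^2,\qquad \chi=\frac{\mathbb E[Y_qX(Y_q)]}{\sigma^2+q}, \tag{3}
$$
and the function $\Lambda(p,\chi):=\chi p/2-\mathbb E\phi(Y_p)$.

**Lemma 1.** *System (3) has exactly one solution in $[0,\infty)\times\mathbb R$. It satisfies $q>0$ and $0<\chi<1$, and $q$ is the unique minimizer of $\Lambda(\cdot,\chi)$. The solution associated with $f_t$ is continuous in $t$.*

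*Proof.* The function $X$ is odd and is $O(1+|y|^{1/3})$. Its modulus is strictly increasing in $\chi$. The ratio $X(y)/y=1/(aX^2+m)$ is positive and strictly decreasing in $|y|$.

Put $s=\sigma^2+p$ and $\varrho=X(\sqrt sZ)/(\sqrt sZ)$. The equations for $(p,\chi)$ read
$$
1-\sigma^2/s=\mathbb E[Z^2\varrho^2],\qquad \chi=\mathbb E[Z^2\varrho].
$$
In the first, the left side increases in $s$ and the right side decreases to zero. So it has a unique root $s>\sigma^2$, which is continuous in $\chi$. At this root $0<\mathbb E[Z^2\varrho]<1$, by Cauchy–Schwarz. The intermediate value theorem gives a solution with $0<\chi<1$.

Next, $2\partial_p\Lambda=\chi-\mathbb E[Z^2\varrho]$ is strictly increasing in $p$, and $2\partial_\chi\Lambda=p-\mathbb EX(Y_p)^2$ is strictly decreasing in $\chi$. Solutions are thus saddle points of a strictly convex–concave function, so there is only one. It is locally bounded in $t$, and continuity follows from uniqueness. $\square$

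From now on, $(q,\chi)$ is this solution, $Y:=Y_q$ and $e:=\Lambda(q,\chi)$. When $m>0$ we write
$$
w(y):=X'(y)=\frac1{3aX(y)^2+m}.
$$

**Definition 2.** Put $m_*:=\operatorname{ess\,inf}m$. Put $A:=\mathbb Ew(Y)^2$ if $m>0$ almost surely, and $A:=\infty$ otherwise. Write $m_*(t)$ and $A(t)$ for the quantities associated with $f_t$. We call $t\ge0$ *stable* if
$$
m_*(t)>0\quad\text{and}\quad A(t)<1 .
$$
The *threshold* $t_c$ is the supremum of the values $t\ge0$ that are not stable, with $t_c=-\infty$ if there are none.

Where $m_*(t)>0$, the function $A(t)$ is continuous and at most $m_*(t)^{-2}$. So the stable values form a relatively open subset of $[0,\infty)$ that contains all large $t$. When $m_*>0$, Gaussian integration by parts gives
$$
\chi=\mathbb Ew(Y),\qquad e=\mathbb E[V(X(Y))-HX(Y)]-q\chi. \tag{4}
$$

**Lemma 2.** *Let $Y,Y'$ be centred and jointly Gaussian, each of variance $s=\sigma^2+q$, and independent of $(a,b)$. Put $\nu=\mathbb E(Y-Y')^2$ and $\Psi(\nu):=\mathbb E(X(Y)-X(Y'))^2$. Then $\Psi(\nu)\le A\nu$ for $\nu>0$, and $\Psi(\nu)/\nu\to A$ as $\nu\downarrow0$.*

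*Proof.* Let $c_k$ be the coefficients of $z\mapsto X(\sqrt sz)$ in the orthonormal Hermite basis, and let $r=1-\nu/(2s)$. Then
$$
\Psi(\nu)/\nu=s^{-1}\,\mathbb E\sum_{k\ge1}c_k^2(1+r+\dots+r^{k-1}).
$$
This is at most $s^{-1}\mathbb E\sum_kkc_k^2$, and tends to that value as $r\uparrow1$. If $m>0$, then $s^{-1}\sum_kkc_k^2=\mathbb E[w(Y)^2\mid a,b]$. If $m\le0$ the sum is infinite, because $X$ has a jump or a cube-root singularity at zero and so is not in $W^{1,2}_{\rm loc}$. $\square$

### 2.1 Two Gaussian estimates

The first estimate gives lower bounds for problems involving two vectors.

**Lemma 3.** *Let $U$ be continuous on a compact set $\mathcal K\subset\mathbb R^{n\times2}$, and put $L(M):=(M^TM/n)^{1/2}$. If $\Xi$ is an $n\times2$ standard Gaussian matrix, then*
$$
\mathbb E\min_{M\in\mathcal K}\Big[U(M)-\tfrac12\operatorname{tr}M^TWM\Big]\ \ge\ \mathbb E\min_{M\in\mathcal K}\Big[U(M)-\operatorname{tr}M^T\Xi L(M)\Big].
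$$
*If $\|M\|_F^2\le Cn$ on $\mathcal K$, the minimum on the left has variance $O(n)$.*

*Proof.* We use the Sudakov–Fernique inequality [1, Theorem 2.2.3]: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum.

Write $L=L(M)$ and $L'=L(M')$. The increment variance is $\|ML-M'L'\|_F^2$ on the right and $\|MM^T-M'M'^T\|_F^2/(2n)$ on the left. Their difference is
$$
\tfrac n2\|L^2-L'^2\|_F^2+n\|M^TM'/n-LL'\|_F^2\ \ge0 .
$$
The minimum on the left is an $O(\sqrt n)$-Lipschitz function of the standard normal variables defining $W$. The Gaussian Poincaré inequality bounds its variance. $\square$

The second estimate constructs a good point, together with a subspace of good directions. Call a continuous function $F(\theta,z)$, $z\in\mathbb R^k$, *admissible* if $|F(\theta,0)|\le C(1+H^2)$ and
$$
|F(\theta,z)-F(\theta,z')|\le C(1+|H|+\|z\|+\|z'\|)\,\|z-z'\|.
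$$
For $k=1$, expectations of such functions are taken at $(\theta,Z)$.

**Lemma 4.** *Let $G(\theta,z)$ be continuous, with $|G(\theta,0)|\le C(1+|H|)$ and with $\partial_zG$ bounded and continuous. Assume*
$$
\mathbb E(\partial_zG)^2<\mathbb EG^2. \tag{5}
$$
*Let $S(\theta,z)\ge0$ be bounded, continuous and uniformly Lipschitz in $z$, with $\|S\|_2>0$. Let $1\le d=o(n)$ and $\varepsilon>0$.*

*On an enlarged probability space there are a random $z\in\mathbb R^n$ and an $n\times d$ standard Gaussian matrix $\Gamma$ with the following properties, where $v_i:=G(\theta_i,z_i)$ and $D:=\operatorname{diag}(S(\theta_i,z_i))$.*

*(i) $\frac1n\sum_iF(\theta_i,z_i)\to\mathbb EF$ in probability, for every admissible $F$.*

*(ii) W.h.p. $\langle v,Wv\rangle\ge2\|G\|_2\,\mathbb E\partial_zG-\varepsilon$.*

*(iii) $\Gamma$ is independent of $((\theta_i),z,Wv)$, and w.h.p. $\frac1n\Gamma^TDWD\Gamma\succeq(2\|S\|_2\,\mathbb ES-\varepsilon)I_d$.*

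*Proof.* By homogeneity, assume $\|G\|_2=\|S\|_2=1$. Put $\beta_n=\frac1n\sum_i\mathbb E_Z\partial_zG(\theta_i,Z)$, which tends to $\beta=\mathbb E\partial_zG$. Starting from $v^0=(1,\dots,1)$ and $z^1=Wv^0$, define
$$
v^k_i=G(\theta_i,z^k_i),\qquad z^{k+1}=Wv^k-\beta_nv^{k-1}.
$$
Let $Z^1,Z^2,\dots$ be centred, jointly Gaussian and independent of $\theta$, with $\mathbb EZ^{j+1}Z^{k+1}=\mathbb EG^jG^k$. Here $G^0=1$ and $G^k=G(\theta,Z^k)$. The state evolution theorem [4, Theorem 3], applied conditionally on $(\theta_i)$, gives
$$
\frac1n\sum_iF(\theta_i,z_i^1,\dots,z_i^{k+1})\to\mathbb EF(\theta,Z^1,\dots,Z^{k+1})
$$
in probability, for every fixed $k$ and admissible $F$.

Each $Z^k$ has variance one. The numbers $r_k=\mathbb EZ^kZ^{k+1}$ satisfy $r_{k+1}=\psi(r_k)$, where $\psi(r)=\mathbb EG(\theta,Z)G(\theta,Z')$ for standard normal $Z,Z'$ with correlation $r$. We have $\psi(1)=1$ and $|\psi'|\le\mathbb E(\partial_zG)^2<1$, so $r_k\to1$. Moreover,
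$$
\langle v^k,Wv^k\rangle=\langle v^k,z^{k+1}\rangle+\beta_n\langle v^k,v^{k-1}\rangle\to2\beta r_k .
$$
Taking $z=z^k$ for a large fixed $k$ proves (i) and (ii).

For (iii), we use a consequence of orthogonal invariance. If $W$ has been revealed by adaptive matrix–vector products on a subspace $E$, then its compression to $E^\perp$ is conditionally a GOE matrix on $E^\perp$, with the same entry variances.

Reveal $(\theta_i)$, and reveal $W$ on $E_0=\operatorname{span}(v^0,\dots,v^k)$. Let $\Gamma_1$ be an independent $n\times d$ standard Gaussian matrix. Fix $K$, and let $P_j$ denote the projection onto $E_j^\perp$. For $j=1,\dots,K$, let $U_j$ be the orthonormal polar factor of $P_{j-1}D\Gamma_j$, which has full rank w.h.p. Set
$$
E_j=E_{j-1}\oplus\operatorname{ran}U_j,\qquad\Gamma_{j+1}=\sqrt n\,P_jWU_j+(I-P_j)\Gamma_{j+1}',
$$
where $\Gamma'_{j+1}$ is a fresh standard Gaussian matrix. (If the rank is not full, take any orthonormal $d$-frame in $E_{j-1}^\perp$ as $U_j$.) Each $\Gamma_{j+1}$ is standard Gaussian, and is independent of everything revealed before $WU_j$.

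Since $\dim E_j=o(n)$, the usual norm bounds for Gaussian matrices and (i) give, in operator norm and in probability,
$$
\tfrac1n\Gamma_j^TD^2\Gamma_j-I\to0,\qquad\tfrac1n\Gamma_l^TD\Gamma_j-\delta_{lj}(\mathbb ES)I\to0,\qquad\tfrac1{\sqrt n}(I-P_{j-1})D\Gamma_j\to0.
$$
Hence $U_j-D\Gamma_j/\sqrt n\to0$. The matrix $U_j^TWU_j$ is a $d\times d$ GOE block, of norm $O_P(\sqrt{d/n})$. For $l>j$,
$$
U_l^TWU_j=U_l^T\Gamma_{j+1}/\sqrt n=\delta_{l,j+1}(\mathbb ES)I+o_P(1).
$$
So $\Gamma:=K^{-1/2}\sum_{j\le K}\Gamma_j$ satisfies $\frac1n\Gamma^TDWD\Gamma=2(1-1/K)(\mathbb ES)I+o_P(1)$. Take $K$ large. $\square$

### 2.2 Convexity near the global minimum

Put $\Omega(\eta):=\{x:f(x)\le\min f+\eta n\}$, always with $\eta\le1$.

**Proposition 1.** *Suppose that $m_*>0$ and $A<1$.*

*(a) $\min f/n\to e$ in probability.*

*(b) For each $\delta>0$ there is $\eta>0$ such that, w.h.p., all $x,x'\in\Omega(\eta)$ satisfy $|x-x'|<\delta$ and $\big||x|^2-q\big|<\delta$.*

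*(c) There are $\eta,c>0$ such that, w.h.p., $\nabla^2f\succeq cI$ on every segment with endpoints in $\Omega(\eta)$.*

*Proof.* The function $G=X(H+\sqrt q\,z)$ satisfies (5), because $\mathbb E(\partial_zG)^2=qA<q$. By Lemma 4 and (4), for every $\varepsilon>0$ there is a point $v$ with
$$
f(v)\le n(e+\varepsilon)\quad\text{w.h.p.} \tag{6}
$$

For lower bounds, we restrict to $|x|\le R$ by (2), and apply Lemma 3 conditionally on $(\theta_i)$. Write $\Lambda(p)=\Lambda(p,\chi)$. For $\ell\in\mathbb R^2$, let $X_\ell\in\mathbb R^n$ have entries $X(h_i+(\Xi\ell)_i)$, computed with $(a_i,b_i)$.

The function $V_i(u)-\chi u^2/2$ is $m_*$-strongly convex. Therefore, whenever $|x|^2=\|\ell\|^2=p\le R^2$,
$$
\frac1n\sum_iV_i(x_i)-\langle h+\Xi\ell,x\rangle\ \ge\ \Lambda(p)+\frac{m_*}2|x-X_\ell|^2-o(1). \tag{7}
$$
In this proof, $o(1)$ denotes an error that is uniform in the optimization variables and tends to zero in $L^1$. Each such error arises from replacing an average over $i$ by its expectation. The summands are continuous in a parameter $(\ell,\ell')$ from a compact set and have an integrable envelope, so the uniform law of large numbers applies.

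*Parts (a) and (b).* Apply Lemma 3 to $f(x)+f(x')$, with $M=(x,x')$. Let $\ell,\ell'$ be the columns of $L(M)$. Their squared norms are $p=|x|^2$ and $p'=|x'|^2$, and $\|\ell-\ell'\|=|x-x'|$.

Add two copies of (7) and use the triangle inequality. The comparison objective, divided by $n$, is at least $2e+\mathcal J-o(1)$, where
$$
\mathcal J=\Lambda(p)+\Lambda(p')-2e+\frac{m_*}4\Big(\|\ell-\ell'\|-\big\|X(H+g^T\ell)-X(H+g^T\ell')\big\|_2\Big)^2
$$
and $g\sim N(0,I_2)$. The function $\mathcal J$ is continuous in $(\ell,\ell')$ and nonnegative.

If $\mathcal J=0$, then $p=p'=q$ by Lemma 1, and $\nu=\|\ell-\ell'\|^2$ satisfies $\nu=\Psi(\nu)$. Lemma 2 then forces $\nu=0$.

Taking all pairs for $\mathcal K$ and using (6) proves (a). On the compact set of pairs violating an inequality in (b), $\mathcal J$ is bounded below by a positive constant independent of $n$. This proves (b).

*Part (c).* For $\chi\le\lambda\le\chi+m_*/2$, put $w_\lambda(y)=1/(V''(X(y))-\lambda)$. By (4), the function $\lambda-\mathbb Ew_\lambda(Y)$ vanishes at $\lambda=\chi$. Its derivative there is $1-A>0$. Fix $\lambda$ with
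$$
4c:=\lambda-\mathbb Ew_\lambda(Y)>0 .
$$
For small $\varepsilon>0$, apply Lemma 3 with $M=(x,\sqrt\varepsilon\,u)$ to
$$
f(x)+\frac\varepsilon2u^T\nabla^2f(x)u,\qquad|x|\le R,\quad|u|=1.
$$
The columns of $L(M)$ are $\ell$ and $\sqrt\varepsilon\,\ell'$, with $\|\ell'\|=1$. Put $\zeta=\Xi\ell'$. The comparison objective, divided by $n$, is the left side of (7) plus $\varepsilon$ times
$$
\frac1n\sum_i\Big[\frac12V_i''(x_i)u_i^2-\zeta_iu_i\Big]\ \ge\ \frac\lambda2-\frac1{2n}\sum_i\frac{\zeta_i^2}{V_i''(x_i)-\lambda}.
$$
The functions $1/(V_i''-\lambda)$ are uniformly Lipschitz. So replacing $x$ by $X_\ell$ in the last sum costs at most $C(\frac1n\sum_i\zeta_i^4)^{1/2}|x-X_\ell|$. After multiplication by $\varepsilon$, this is absorbed by the quadratic term in (7), at a cost of $C\varepsilon^2+o(1)$.

Let $y=H+g^T\ell$. The conditional mean of $(g^T\ell')^2$ given $y$ is nondecreasing in $|y|$, while $w_\lambda(y)$ is decreasing in $|y|$. Chebyshev's association inequality gives $\mathbb E[(g^T\ell')^2w_\lambda(y)]\le\mathbb Ew_\lambda(Y_p)$. The normalized comparison objective is therefore at least
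$$
\Lambda(p)+\frac\varepsilon2\big(\lambda-\mathbb Ew_\lambda(Y_p)\big)-C\varepsilon^2-o(1).
$$
In a fixed neighbourhood of $q$, the bracket is at least $3c$. Outside it, $\Lambda(p)-e$ is bounded below by a positive constant. For $\varepsilon$ small, we conclude that w.h.p.
$$
f(x)+\tfrac\varepsilon2u^T\nabla^2f(x)u\ge n(e+\varepsilon c)\qquad\text{for all }|x|\le R,\ |u|=1 .
$$
Thus $\nabla^2f(x)\succeq cI$ whenever $|x|\le R$ and $f(x)\le n(e+\varepsilon c/2)$.

Finally, $\nabla^2f\succeq-CI$ everywhere when $\|W\|\le3$. By (b), on a segment with endpoints in $\Omega(\eta)$ we have $f\le\min f+n(\eta+C\delta^2)$. Choose $\delta$ and then $\eta$ small, and use (a). $\square$

### 2.3 An example with an explicit threshold

Let $a=1$ and let $b$ be constant. Since $\nabla^2f(0)=bI-W$, the polynomial is w.h.p. nonconvex for $b<2$.

Let $X_1(y)$ be the real root of $X^3+X=y$, and let $w_1=1/(1+3X_1^2)$. For $\kappa>0$ put
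$$
\alpha=\mathbb Ew_1(\kappa Z)^2,\qquad\beta=\mathbb Ew_1(\kappa Z),\qquad\omega=\mathbb EX_1(\kappa Z)^2 .
$$

**Proposition 2.** *The equation $\sigma^2=\sqrt\alpha\,(\kappa^2\alpha-\omega)$ has a unique root $\kappa>0$. At this root, define*
$$
b_c:=\sqrt\alpha+\beta/\sqrt\alpha .
$$
*For $b>b_c$ we have $m>0$ and $A<1$. For $b=b_c$ we have $m>0$ and $A=1$. For $b<b_c$ we have $A>1$. Moreover, $0<b_c<2$ and $b_c\le C\sigma^{-2/3}$ for an absolute constant $C$.*

Hence $t_c=-\infty$ if $b>b_c$, and $t_c=\sqrt{b_c-b}$ otherwise. For large $\sigma$ and $b$ just above $b_c$, almost half of the eigenvalues of $\nabla^2f(0)$ are negative.

*Proof.* Use $m>0$ as the parameter. The first equation in (3) determines $q$ and the second determines $\chi$, both continuously in $m$. This gives the solution for $b=m+\chi$. The map $m\mapsto b$ is continuous, tends to infinity with $m$, and is injective by Lemma 1. So it is increasing. Values of $b$ below its range have $m\le0$ and $A=\infty$.

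We have $A\le m^{-2}$, and $A\to\infty$ as $m\downarrow0$ by Fatou's lemma. It therefore suffices to show that $A=1$ for only one $m$.

Put $\kappa^2=(\sigma^2+q)/m^3$. Since $X(y)=\sqrt m\,X_1(y/m^{3/2})$, we have $q=m\omega$, $\chi=\beta/m$ and $A=\alpha/m^2$. Thus $A=1$ forces $m=\sqrt\alpha$ and
$$
\sigma^2=\sqrt\alpha\,(\kappa^2\alpha-\omega)=\kappa^{1/2}(\kappa\alpha)^{3/2}\Big(1-\frac\omega{\kappa^2\alpha}\Big). \tag{8}
$$
We show that the right side is strictly increasing in $\kappa$. The factor $\kappa\alpha=(2\pi)^{-1/2}\int w_1(y)^2e^{-y^2/(2\kappa^2)}dy$ is increasing.

A primitive of $w_1^2$ is $\arctan(\sqrt3X_1)/\sqrt3$. Integration by parts gives
$$
\kappa^2\alpha=\mathbb E\big[X_1^2\,k(\sqrt3|X_1|)\big],\qquad k(u):=\Big(\frac1u+\frac u3\Big)\arctan u,
$$
where $X_1=X_1(\kappa Z)$. We have $k(0+)=1$. The function $j(u)=3u^2k'(u)$ vanishes at zero. Using $\arctan u\ge u/(1+u^2)$, we find
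$$
j'(u)=2u\arctan u+\frac{2u^2(u^2-1)}{(1+u^2)^2}\ge\frac{4u^4}{(1+u^2)^2}>0 .
$$
So $k$ is strictly increasing.

The ratio $\kappa^2\alpha/\omega$ is the mean of $k(\sqrt3X_1(y))$ under the density proportional to $X_1(y)^2e^{-y^2/(2\kappa^2)}$ on $y>0$. These densities have monotone likelihood ratios in $\kappa$. The ratio therefore exceeds one and increases with $\kappa$, which proves the claim about (8).

At the root, $1=A\le\chi/m$, so $0<b_c\le2\chi<2$. Also $w(y)\le|y|^{-2/3}$, so $\chi\le C\sigma^{-2/3}$. $\square$

## 3 The Trajectory Method and Its Threshold

Fix $t_0$ with $b+at_0^2\ge4$ almost surely. Then $t_0>t_c$, and $\mu_f(\cdot,t_0)$ is strongly convex whenever $\|W\|\le3$.

**Algorithm 1** (Burachik and Kaya [6]).

- **Step 1.** Compute the minimizer $x_0$ of $\mu_f(\cdot,t_0)$.
- **Step 2.** For decreasing $t$, solve
$$
\dot x(t)=-[\nabla_{xx}\mu_f(x(t),t)]^{-1}\nabla_{tx}\mu_f(x(t),t),\qquad x(t_0)=x_0. \tag{9}
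$$
- **Step 3.** Return $x(0)$.

### 3.1 Convergence to the global minimizer

**Theorem 1 (Sharp Threshold).** *Let $f$ be a random normal polynomial.*

*(a) Let $t_1\in[0,t_0)$ satisfy $t_1>t_c$. There is $c>0$ such that the following holds w.h.p. Problem (9) has a unique solution on $[t_1,t_0]$. For every $t$ in this interval, $x(t)$ is the unique global minimizer of $\mu_f(\cdot,t)$, and $\nabla_{xx}\mu_f(x(t),t)\succeq cI$.*

*(b) Suppose that $t_c\ge0$. For every $\varepsilon>0$ there is $t\in(t_c,t_c+\varepsilon)$ such that, w.h.p., $\lambda_{\min}(\nabla_{xx}\mu_f(x(t),t))\le\varepsilon$.*

*In particular, Algorithm 1 runs w.h.p. to $t=0$, with Hessians bounded below by a positive constant, if and only if $t_c=-\infty$. In that case it returns the exact global minimizer of $f$.*

*Proof.* (a) Let $\Omega_t(\eta)$ be the set $\Omega(\eta)$ for $f_t$. For $|x|\le R$ we have
$$
|f_t(x)-f_{t'}(x)|\le Cn|t^2-t'^2|,\qquad\|\nabla^2f_t(x)-\nabla^2f_{t'}(x)\|\le C|t^2-t'^2| . \tag{10}
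$$
Fix $t\in[t_1,t_0]$, and take $\eta$ and $c$ from Proposition 1(c). For $t'$ in a deterministic neighbourhood of $t$, (2) and (10) give $\Omega_{t'}(\eta/2)\subset\Omega_t(\eta)$. They also give $\nabla^2f_{t'}\succeq(c/2)I$ on the corresponding segments.

Finitely many such neighbourhoods cover $[t_1,t_0]$. Hence there are $\eta,c>0$ such that, w.h.p.,
$$
\nabla^2f_t\succeq cI\ \text{ on all segments with endpoints in }\Omega_t(\eta),\ \text{ for all }t\in[t_1,t_0]. \tag{11}
$$
So each $f_t$ has a unique global minimizer $x^*(t)$, and it is nondegenerate. Uniqueness and (2) make $x^*(t)$ continuous. By the implicit function theorem it is smooth and solves (9). The right side of (9) is smooth near this curve, so the solution is unique.

(b) The value $t_c$ is not stable, but all larger values are. By continuity, either $m_*(t_c)=0$, or $m_*(t_c)>0$ and $A(t_c)=1$. In both cases $m_*(t)(1-A(t))\to0$ as $t\downarrow t_c$.

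By (a), it suffices to prove the following. If $m_*>0$ and $A<1$, then the global minimizer $x^*$ of $f$ satisfies
$$
\lambda_{\min}(\nabla^2f(x^*))\le2m_*(1-A)+o_P(1). \tag{12}
$$
Write $w=w(Y)$, and put $S=w+k(w-1/(2m_*))_+$. The positive part is nonzero with positive probability, and $\|w\|_2<1$. So we can choose $k>0$ with $\|S\|_2=1$. Since $V''(X)=1/w+\chi$ and $\chi=\mathbb Ew$,
$$
\mathbb E[V''(X(Y))S^2]-2\mathbb ES=\mathbb E\frac{(S-w)^2}w\le2m_*\,\mathbb E(S-w)^2\le2m_*(1-A).
$$
Apply Lemma 4 with $G=X(Y)$, this $S$, and $d=1$. Put $u=D\Gamma$. By (i), (iii) and the law of large numbers in $\Gamma$, we have $|u|\to1$ and
$$
\langle u,\nabla^2f(v)u\rangle\le2m_*(1-A)+\varepsilon+o_P(1).
$$
Given $\delta>0$, (6) and Proposition 1 give $|v-x^*|\le\delta$ w.h.p., provided $\varepsilon$ is small. By Hölder's inequality, replacing $v$ by $x^*$ changes the quadratic form by at most
$$
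C\,|v-x^*|\Big(\frac1n\sum_i(v_i+x_i^*)^4\Big)^{1/4}\Big(\frac1n\sum_iu_i^8\Big)^{1/4}\le C'\delta\quad\text{w.h.p.}
$$
Here $C'$ does not depend on $\varepsilon$ or $\delta$. This proves (12). $\square$

**Remark 1.** When $t_c=-\infty$, the trajectory can be followed cheaply. Consider the corrector
$$
x^+\in\operatorname*{argmin}_y\Big\{f_t(y)+\tfrac12(y-x)^T(3I+W)(y-x)\Big\}.
$$
The objective is separable, so one step costs a matrix–vector product and $n$ univariate quartic minimizations.

Suppose that $x\in\Omega_t(\eta)$. Test the objective at $y=x+\gamma(x^*(t)-x)$, with $\gamma=c/(c+6)$. By (11) and $0\preceq3I+W\preceq6I$,
$$
f_t(x^+)-\min f_t\le(1-\gamma)\,(f_t(x)-\min f_t).
$$
At $t_0$, such a bound holds from any starting point. Start from $x=0$. By (10), a fixed grid in $t$, with a fixed number of corrector steps per node, then keeps the iterate in $\Omega_t(\eta)$. Hence, w.h.p., $O(\log(1/\varepsilon))$ steps in total give $|x-x^*|\le\varepsilon$.

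### 3.2 Sensitivity of the minimizer beyond the threshold

We next show that the loss of conditioning reflects a property of the problem itself.

Let $-\Phi(k)$ be the minimum of (1) with $h$ replaced by $k\in\mathbb R^n$. The function $\Phi$ is convex. For almost every $k$, the minimizer is unique and equals $x^*[k]:=\nabla\Phi(k)$.

Let $h^\tau=\tau h+\sqrt{1-\tau^2}\,\tilde h$, where $\tilde h$ is an independent copy of $h$. Define
$$
\Delta_n(\tau):=\mathbb E\,\big|x^*[h]-x^*[h^\tau]\big|^2,\qquad\Delta:=\lim_{\tau\uparrow1}\limsup_{n\to\infty}\Delta_n(\tau).
$$
The limit exists, because a Hermite expansion shows that $\Delta_n$ is nonincreasing on $[0,1]$.

**Theorem 2 (Sensitivity).** *If $m_*>0$ and $A<1$, then $\Delta=0$. If $A>1$, then $\Delta>0$.*

*Proof.* For $\tau$ near one, w.h.p. $x^*[h^\tau]\in\Omega(2R|h-h^\tau|)$. The first claim follows from Proposition 1(b) and (2).

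For the second, suppose that $A>1$ and $\Delta=0$. Then $\Delta_n(\tau_n)\to0$ whenever $\tau_n\to1$. We derive a contradiction by adding one variable to $f$.

*Step 1: the response to a small change in $h$.* Let $g\sim N(0,I_n)$ be independent of $f$. Put $x=x^*[h]$, $\xi=g^Tx/\sqrt n$ and $\chi_n=\langle h,x\rangle/\sigma^2$. We claim that, for each fixed $u\ne0$, in probability,
$$
\Phi\Big(h+\frac{ug}{\sqrt n}\Big)-\Phi(h)-u\xi-\frac{\chi_nu^2}2\to0,\qquad\Big|x^*\Big[h+\frac{ug}{\sqrt n}\Big]-x\Big|\to0 . \tag{13}
$$
Define $\tau=\tau_n\in(0,1)$ by $\sigma^2(1-\tau^2)=u^2/n$. Put $k=\tau h+ug/\sqrt n$ and
$$
T=\Phi(k)-\Phi(h)-(k-\tau h)^Tx .
$$
Let $\pi_j$ be the mean square of the degree-$j$ Hermite component of $\Phi(h)$, as a function of $h$. Then $\sigma^2\,\mathbb E\nabla\Phi(h)^T\nabla\Phi(k)=\sum_jj\tau^{j-1}\pi_j$. Integration by parts in $g$, followed by $1-\tau^j\le j(1-\tau)$, gives
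$$
\begin{aligned}
\mathbb ET^2&=\sum_{j\ge1}\pi_j\big[2(1-\tau^j)+j(1-\tau^2)(1-2\tau^{j-1})\big]\\
&\le u^2\Delta_n(\tau)+\sigma^2n(1-\tau)^2\,\mathbb E|x|^2\ \to0 .
\end{aligned}
$$
Also, $|x^*[k]-x|\to0$ in probability.

Given $f$, the law of $h+ug/\sqrt n$ has a density with respect to the law of $k$. The second moment of this density is $\exp(n^2(1-\tau)^2|h|^2/u^2)$, which is bounded on $\{|h|\le2\sigma\}$. Both convergences therefore persist, in probability, when $k$ is replaced by $h+ug/\sqrt n$. Since $n\sigma^2(1-\tau)\to u^2/2$, this proves (13).

As $\Phi$ is convex and $\chi_n$ is tight, the first convergence in (13) is uniform on bounded sets of $u$.

*Step 2: adding a variable.* Take an independent copy $(a_0,b_0,h_0)$ of $\theta$ and an independent $W_{00}\sim N(0,2/n)$. Let $(\hat u,\hat x)$ be the almost surely unique minimizer of
$$
V_0(u)-\tfrac12W_{00}u^2-h_0u+f(y)-u\,g^Ty/\sqrt n .
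$$
This random polynomial is exchangeable in its $n+1$ variables. The bound (2) for it gives $\mathbb E\hat u^4\le C$. Moreover, $\hat u$ minimizes
$$
V_0(u)-\tfrac12W_{00}u^2-h_0u-\varphi(u),\qquad\varphi(u):=\Phi(h+ug/\sqrt n). \tag{14}
$$

We claim that $|\hat x-x|\to0$ in probability. Fix $K,\varepsilon>0$. Let $B$ be the set of $u\in[-K,K]$ for which some minimizer with linear coefficient $h+ug/\sqrt n$ is at $|\cdot|$-distance at least $\varepsilon$ from $x$. The set $B$ does not depend on $h_0$. By (13), its expected Lebesgue measure tends to zero.

The convex function $\varphi$ must be differentiable at a minimizer of (14), so
$$
h_0=V_0'(\hat u)-W_{00}\hat u-\varphi'(\hat u).
$$
With the other data fixed, $h_0$ is thus a function of $\hat u$. This function is nondecreasing, because minimizers of (14) increase with $h_0$. Since $\varphi'$ is also nondecreasing, the function is Lipschitz on its domain within $[-K,K]$, with constant $C_K+|W_{00}|$.

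As $h_0$ has a bounded density, $\mathbb P(\hat u\in B)\to0$. Tightness of $\hat u$ proves the claim.

*Step 3: passing to the limit.* Now fix $\tau<1$. Repeat the construction with linear coefficients $(h_0^\tau,h^\tau)$ and the same remaining data, and mark the resulting objects with primes. Let $\bar\gamma$ be the average over $1\le i\le n$ of
$$
\gamma_i=\big(x_i^2,\ x_i'^2,\ (x_i-x_i')^2,\ h_ix_i/\sigma^2,\ h_i^\tau x_i'/\sigma^2\big).
$$
Let $\hat\gamma_0,\dots,\hat\gamma_n$ be the corresponding vectors for the enlarged problem, and let $\hat\gamma$ be their average. These vectors are bounded in $L^2$. By Step 2, $\hat\gamma-\bar\gamma\to0$ in probability. By exchangeability, $\mathbb E[\Theta(\hat\gamma)(\hat\gamma_0-\hat\gamma)]=0$ for every bounded continuous $\Theta$.

Pass to a subsequence along which $(\bar\gamma,\xi,\xi',\hat u,\hat u',a_0,b_0,h_0,h_0^\tau)$ converges in law. Write the limit of $\bar\gamma$ as $(p,p',\rho,\kappa,\kappa')$. The limit has the following properties.

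- The vector $(a_0,b_0,h_0,h_0^\tau)$ is independent of $(\bar\gamma,\xi,\xi')$.
- Given $\bar\gamma$, the pair $(\xi,\xi')$ is centred Gaussian with variances $p$ and $p'$, and $\xi-\xi'$ has variance $\rho$.
- By (13) and (14), $\hat u=X(h_0+\xi)$, computed with $\kappa$ in place of $\chi$. The primed version also holds.
- $\bar\gamma=\mathbb E[\hat\gamma_0\mid\bar\gamma]$.

Note that $\mathbb E[HX(Y_p)]/\sigma^2=\mathbb E[Y_pX(Y_p)]/(\sigma^2+p)$. The last property therefore says that $(p,\kappa)$ and $(p',\kappa')$ solve (3) almost surely. By Lemma 1, both equal $(q,\chi)$. The third coordinate then gives
$$
\rho=\Psi\big(\rho+2\sigma^2(1-\tau)\big)\quad\text{almost surely.}
$$
Since $A>1$, Lemma 2 provides $\nu_0>0$, independent of $\tau$, with $\Psi(\nu)>\nu$ on $(0,\nu_0]$. Hence $\rho\ge\nu_0-2\sigma^2(1-\tau)$, and the same lower bound holds for $\limsup_n\Delta_n(\tau)$. Letting $\tau\uparrow1$ gives $\Delta\ge\nu_0$, a contradiction. $\square$

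**Remark 2.** Let $\mathcal A_n$ be an algorithm that is Lipschitz in $h$, with a constant independent of $n$. It may depend arbitrarily on the other coefficients. The triangle inequality gives
$$
\limsup_n\mathbb E|\mathcal A_n-x^*|^2\ge\Delta/4 .
$$
In the example of Section 2.3, Algorithm 1 is therefore exact for $b>b_c$, while no such algorithm approximates the minimizer for $b<b_c$.

**Remark 3.** If $\mathbb P(b\le0)>0$, then $m_*<0$ because $\chi>0$. Hence $A=\infty$, $t_c>0$ and $\Delta>0$. This holds for cross terms $JW$ with any fixed $J>0$, however small. The experiments in [6] draw the diagonal quadratic coefficients from $[-1,1]$ and show failure rates that grow with $n$. This agrees with our results, although those experiments use uniform coefficients and a different scaling.

## 4 Comparison with Sum-of-Squares Relaxations

In this section $a=1$ and $b$ is constant. We use the following result of Ghosh, Jeronimo, Jones, Potechin and Rajendran.

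**Lemma 5 (a case of Theorem 1.4 in [12]).** *Let $d=\lceil n^{3/4}\rceil$, and let $\Gamma$ be an $n\times d$ standard Gaussian matrix. There is $\delta'>0$ such that, w.h.p., there exists a linear functional $\widetilde{\mathbb E}$ on the polynomials in $y\in\mathbb R^d$ of degree at most $d^{\delta'}$ with the following properties. It satisfies $\widetilde{\mathbb E}1=1$, it is nonnegative on squares, and it vanishes on multiples of each $y_j^2-1/d$ and each $(\Gamma y)_i^2-1$.*

Low-degree certificates thus cannot exclude a sign vector in the range of $\Gamma$. The reduction in [21, 12] places such a subspace in the top eigenspace of $W$. We place it along directions of nearly zero curvature near the minimizer, with amplitudes that depend on the coordinate. The gain comes from the negative fourth cumulant of a random sign.

**Theorem 3 (Separation from SOS).** *For every $\sigma>0$ there are $\eta,c,\delta>0$ such that the following holds w.h.p. for each $b\in(b_c,b_c+\eta)$. Algorithm 1 returns the unique global minimizer $x^*$ of $f$. However, with*
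$$
P_1=\min f-cn-f(x),\qquad P_2=2\|x^*\|^2-\|x\|^2,
$$
*there are no sums of squares $s_0,\dots,s_3$ of degree at most $n^\delta$ such that*
$$
-1=s_0+s_1P_1+s_2P_2+s_3P_1P_2. \tag{15}
$$

*Proof.* The first assertion follows from Theorem 1 and Proposition 2.

*Step 1: a scalar computation at $b_c$.* Let $V,X,w,\phi,q,\chi,e$ be the objects associated with $b=b_c$. Then $m>0$ and $\mathbb Ew(Y)^2=1$. Every derivative of $w$ is a polynomial in $w$ and $Xw$, and so is bounded.

For small $r>0$, put
$$
q_0=q-r^2,\qquad Y_\pm=H+\sqrt{q_0}\,Z\pm r,\qquad G=\frac{X(Y_+)+X(Y_-)}2,\qquad S=\frac{X(Y_+)-X(Y_-)}2 .
$$
Let $F$ be smooth, with derivatives of polynomial growth. Taylor's formula, comparing the increment $\pm r$ with a $N(0,r^2)$ increment, gives
$$
\mathcal M[F]:=\tfrac12\mathbb E[F(Y_+)+F(Y_-)]=\mathbb EF(Y)-\frac{r^4}{12}\mathbb EF^{(4)}(Y)+O(r^6). \tag{16}
$$
We also have $S=r\,w(Y_{q_0})+O(r^3)$ uniformly, and $\|G\|_2^2+\|S\|_2^2=\mathcal M[X^2]=q+O(r^4)$. Using $\mathbb Ew(Y)^2=1$ and $\mathbb Ew(Y)=\chi$, we obtain
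$$
\begin{aligned}
\|S\|_2&=r+O(r^3),&\mathbb ES&=\chi r+O(r^3),\\
\|G\|_2&=\sqrt{q_0}+O(r^4),&\mathbb E\partial_zG&=\chi\sqrt{q_0}+O(r^4).
\end{aligned} \tag{17}
$$
Furthermore,
$$
\mathbb E(\partial_zG)^2=q_0\Big(\mathcal M[w^2]-\tfrac14\mathbb E\big(w(Y_+)-w(Y_-)\big)^2\Big)=q_0\big(1-r^2\,\mathbb Ew'(Y)^2+O(r^4)\big).
$$
So (5) holds for small $r$. Define
$$
\mathcal E:=\mathbb E\Big[\frac{V(G+S)+V(G-S)}2-HG\Big]-\|G\|_2\,\mathbb E\partial_zG-\|S\|_2\,\mathbb ES .
$$
Substitute $V(X(y))=yX(y)-\phi(y)+\chi X(y)^2/2$ and $\mathbb E[ZG]=\mathbb E\partial_zG$. This gives the identity
$$
\begin{aligned}
\mathcal E=\frac{\chi q}2-\mathcal M[\phi]&+\big(\|G\|_2-\sqrt{q_0}\big)\Big[\frac\chi2\big(\|G\|_2+\sqrt{q_0}\big)-\mathbb E\partial_zG\Big]\\
&+\big(\|S\|_2-r\big)\Big[\frac\chi2\big(\|S\|_2+r\big)-\mathbb ES\Big].
\end{aligned}
$$
By (17), the last two terms are $O(r^6)$. Since $\phi^{(4)}=w''$, (16) gives
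$$
\mathcal E=e+\frac{r^4}{12}\,\mathbb Ew''(Y)+O(r^6).
$$
Now $\mathbb Ew''(Y)=\operatorname{Cov}(Y^2,w(Y))/(\sigma^2+q)^2<0$, because $w$ is strictly decreasing in $|y|$. Fix $r$ so small that (5) holds, $\mathcal E<e$ and $\mathcal M[X^2]<2q$.

Keep $G$ and $S$ fixed, and let $b$ vary. Let $\mathcal E_b$ be the expression $\mathcal E$ formed with $V(u)=u^4/4+bu^2/2$. Let $e_b$ and $q_b$ be the values of $e$ and $q$ for this $b$. By continuity, there are $\eta,c>0$ such that
$$
\mathcal E_b\le e_b-3c,\qquad\mathcal M[X^2]\le2q_b-2c\qquad\text{for }b_c<b<b_c+\eta. \tag{18}
$$

*Step 2: substitution into the certificate.* Fix such a $b$. Apply Lemma 4 with these $G$ and $S$, with $d=\lceil n^{3/4}\rceil$ and $\varepsilon=c/2$. Substitute
$$
x=v+D\Gamma y .
$$
Write $\equiv$ for equality modulo $\|y\|^2-1$ and the polynomials $(\Gamma y)_i^2-1$, with multipliers of degree at most two.

Put $V_i^\pm=\frac12[V(v_i+D_{ii})\pm V(v_i-D_{ii})]$. Then $V(x_i)\equiv V_i^++V_i^-(\Gamma y)_i$. With $k=V^--D(h+Wv)$, it follows that
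$$
\begin{aligned}
f(x)&\equiv\sum_iV_i^+-h^Tv-\tfrac12v^TWv+k^T\Gamma y-\tfrac12y^T\Gamma^TDWD\Gamma y,\\
\|x\|^2&\equiv\|v\|^2+\operatorname{tr}D^2+2(Dv)^T\Gamma y .
\end{aligned}
$$
Since $|V_i^-|\le C(1+|h_i|+|z_i|)$, the vectors $k$ and $Dv$ have norm $O_P(\sqrt n)$. They are independent of $\Gamma$. Hence $\Gamma^Tk$ and $\Gamma^TDv$ have norm $O_P(\sqrt{nd})=o_P(n)$.

By Lemma 4(iii), w.h.p. $\frac12\Gamma^TDWD\Gamma$ is the sum of $n(\|S\|_2\,\mathbb ES-\varepsilon/2)I$ and a positive semidefinite matrix. Combine this with Lemma 4(i),(ii), Proposition 1(a),(b) and (18). We find that, w.h.p., for $j=1,2$,
$$
P_j\equiv c_j+l_j^Ty+y^TB_jy,\qquad B_j\succeq0,\qquad c_j\ge cn\ge\|l_j\| .
$$
Moreover,
$$
c_j+l_j^Ty\equiv\frac{c_j}2\Big\|y+\frac{l_j}{c_j}\Big\|^2+\frac{c_j^2-\|l_j\|^2}{2c_j}.
$$
So each $P_j$ is congruent to a sum of squares of affine functions of $y$.

Take $\delta=\delta'/2$, so that $n^\delta+8\le d^{\delta'}$ for large $n$. If (15) held, we could substitute $x=v+D\Gamma y$ and apply the functional of Lemma 5. Every term on the right would be nonnegative, while the left side would equal $-1$. $\square$

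**Remark 4.** Let $\gamma>\min f-cn$. Each of the following certificates for $f\ge\gamma$ rearranges into an identity (15) of comparable degree.

- A representation of $f-\gamma$ as a sum of squares.
- A representation of $(1+\|x\|^2)^k(f-\gamma)$ as a sum of squares.
- A certificate from Lasserre's hierarchy [17] on a centred ball of radius at least $\sqrt2\|x^*\|$.
- A certificate that also uses a sublevel constraint $f\le f(\bar x)$, as in [15].

Theorem 3 therefore gives a gap of order $n$ for all these relaxations, up to a degree that is a power of $n$.

## 5 Conclusion

For random normal polynomials, we have characterized when the Steklov trajectory stays well conditioned, and have shown that it then ends at the exact global minimizer. For constant coefficients, the resulting range is optimal among Lipschitz algorithms, up to its endpoint. It includes instances that SOS certificates of degree $n^\delta$ cannot solve.

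Three questions remain open.

1. At the threshold we prove that the Hessian degenerates, and for $A>1$ we prove that the minimizer is sensitive. We do not prove that (9), integrated in exact arithmetic past the threshold, must stop or end at a wrong point.
2. Our proofs use Gaussian $W$ and $h$, and do not cover the uniform coefficients used in [6].
3. Theorem 3 does not locate the threshold of the SOS hierarchy, and does not treat relaxations that impose $\nabla f=0$ as a constraint.
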